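\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{times,geometry,amsmath,amssymb,amsthm,hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newcommand{\REV}{\mathbf{REV}}
\newcommand{\E}{\mathbb{E}}

\title{Revenue Guarantees of Risky Bidding in Two-round Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the two-round auctions of Zhong et al., a lottery over the ranks of binding first-round bids decides who enters a truthful final. We ask whether such a lottery can force the strongest bidder to pay almost her whole value. We assume that bidders know each other's values, bid on a finite grid and never bid below value, that bidders who cannot make a profit bid truthfully, and that a gap $\delta$ of at least three grid steps separates these bidders from the rest. A fixed monotone auction on the top five ranks then collects nearly the highest value $v_1$ in every pure Nash equilibrium, and a pure equilibrium exists whenever $v_1>2v_2$. With $\beta$ possible winners in the final, the same design guarantees in every mixed equilibrium a revenue of order $\delta\ln(v_1/\delta)$ for $\beta=3$ and $v_1(\delta/v_1)^{1/(\beta-2)}$ for $\beta\ge4$. In the worst case over values, these rates are optimal among monotone auctions on a fixed number of ranks. If the gap spans enough grid steps and values are at most $h\delta$, then $(1+o(1))\ln h/\ln\ln h$ ranks are necessary and sufficient for a monotone auction to collect nearly $v_1$ in every mixed equilibrium.
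\end{abstract}

\section{Introduction}

A second-price auction earns the second-highest value $v_2$. When one bidder is much stronger than the others, this is a small part of the surplus $v_1$. The bidders may know how strong their rival is while the seller does not.

Zhong, Yan, Wang, Huang and Zhong~\cite{Z} introduced two-round auctions with a random first round. A lottery selects $\alpha$ of the $\theta$ highest bidders. The finalists may raise their bids but not lower them, and the top $\beta$ finalists have a chance to win. A bidder may then bid above her value to improve her chance of selection, which \cite{Z} calls \emph{risky bidding}. In the one mode whose revenue is computed there ($\theta=\alpha+1$, $\beta=1$), risky equilibria never beat $v_2$. The authors conjecture that revenue improves as $\theta$ grows.

We ask a stronger question: can risky bidding push the price up to $v_1$, whichever equilibrium the bidders play?

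The risky equilibria of that mode come from a contest for first place. We use a contest for \emph{second} place. If the top two ranks are sure to enter the final, weak bidders compete for rank two, and they stop only just below the strong bidder's bid. Their bids set her price.

Our results concern monotone lotteries, complete information among the bidders, integer bids, and equilibria in which nobody bids below value and bidders who cannot profit bid truthfully. Let $\delta\ge3$ be the value gap between the latter bidders and the rest. The revenue that can be guaranteed across equilibria depends on $\beta$.
\begin{itemize}
\item For $\beta\le2$, it is at most $\max\{2,\frac{\theta-\beta}{\alpha-\beta}\}v_2+1$ on every value profile. For $\theta>\alpha$, a factor close to $\frac{\theta-2}{\alpha-\beta}$ is attained on some profiles.
\item For $\beta=3$, one auction with $\theta=5$ earns nearly $v_1$ in every pure equilibrium. Across mixed equilibria its guarantee has order $\delta\ln(v_1/\delta)$.
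\item For $\beta\ge4$, the guarantee across mixed equilibria rises to order $v_1(\delta/v_1)^{1/(\beta-2)}$.
\end{itemize}
On profiles with one strong bidder and several equal weak ones, the last two rates cannot be improved beyond a factor depending on $\theta$. This holds even for an auction tuned to the values. The bounds also determine, asymptotically, how many ranks are needed to collect nearly $v_1$ in every mixed equilibrium.

\subsection{Related Work}

The model, the notion of risky bidding and the ``line of competition'' $\theta-\alpha+\beta$ are from \cite{Z}. That paper studies pure equilibria for $\theta=\alpha+1$ with $\beta=1$, and for one example with $\beta=2$. Two-round auctions with binding bids and a deterministic shortlist were studied by Perry, Wolfstetter and Zamir~\cite{PWZ} and by Ashkenazi-Golan, Tsodikovich and Viossat~\cite{ATV}.

The idea of letting weak bidders compete in order to raise a strong bidder's price is not ours. In the Amsterdam auction, analyzed by Goeree and Offerman~\cite{GO}, they compete for a cash premium paid to the highest loser. In the tournament auctions of Anderlini and Kim~\cite{AK}, they submit binding bids for the right to face a designated strong bidder. Overbidding when a lower bid sets the price is also familiar from third-price auctions~\cite{KL}. Our auction pays no premium and treats all bidders alike. Its prize is a chance to buy at a rival's bid, which becomes a loss if too many rivals overbid. This is why pure and mixed equilibria give different answers.

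Full surplus extraction is known to be possible with more general mechanisms. Cr\'emer and McLean~\cite{CM} use side bets built from a known prior. For perfectly informed players, Chen, Hassidim and Micali~\cite{CHM} obtain almost the whole surplus in the unique subgame-perfect equilibrium of a purpose-built extensive-form mechanism. In the auctions studied here, each bidder names one number per round, only the winner pays, and the price is a rival's bid. We know of no earlier matching bounds over all mixed equilibria for this class.

\subsection{Organization}

Section~\ref{model} gives the model. Section~\ref{lower} constructs the auction and proves its guarantee, Theorem~\ref{main}. Section~\ref{upper} bounds what any monotone auction can guarantee. Section~\ref{remarks} lists what remains open.

\section{Two-round Auctions}\label{model}

One item is sold to $n$ risk-neutral bidders with quasi-linear utilities. Values and bids lie in $\{0,1,\dots,H\}$, and $v_1\ge\dots\ge v_n$. As in the equilibrium analysis of \cite{Z}, the bidders know the values. An auction has parameters $n\ge\theta\ge\alpha>\beta\ge1$ and runs as follows.
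\begin{itemize}
\item Each bidder $i$ submits a first-round bid $b_i$. Let $b_{(r)}$ be the bid of rank $r$. A set of ranks $L=\{e_1<\dots<e_\alpha\}\subseteq\{1,\dots,\theta\}$ is drawn with probability $P(L)$. The holders of these ranks are the finalists.
\item Each finalist submits $s_i\ge b_i$. The $j$-th highest wins with probability $x_j$, where $x_1\ge\dots\ge x_\beta>0$ sum to one and $x_j=0$ for $j>\beta$.
\item Put $\lambda_l=x_l-x_{l+1}$. The $j$-th highest finalist makes the expected payment $\sum_{l=j}^{\beta}\lambda_ls_{(l+1)}$ given by Myerson's formula~\cite{M}.
\end{itemize}
Ties are broken uniformly, in the same order in both rounds. To be precise, each bidder has a hidden independent ticket, uniform on $[0,1)$. Her \emph{position} is her bid plus her ticket, and bidders are ranked by position. We write $\REV$ for the expected revenue.

\begin{table}[ht]
\centering
\caption{Main notation}
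\begin{tabular}{c|l}
\hline
$\theta,\ \alpha,\ \beta$ & numbers of eligible ranks, of finalists, and of finalists who may win\\
$K=\theta-\alpha+\beta$ & the line of competition\\
$e_l$ & the $l$-th best rank in the shortlist $L$\\
$\lambda_l$ & the difference $x_l-x_{l+1}$\\
$H$ & the largest possible value and bid\\
\hline
\end{tabular}
\end{table}

\paragraph{Remark.} The final can be run as a mixture. With probability $l\lambda_l$ the seller holds an \emph{$l$-lottery}: a uniformly chosen one of the top $l$ finalists buys at the price $s_{(l+1)}$. The $1$-lottery is the second-price auction.

\subsection{Monotone First Rounds}

An auction is \emph{monotone} if $P(L')\ge P(L)$ whenever $e_j(L')\le e_j(L)$ for all $j$. Thus moving up the ranking never makes a particular group of finalists that contains the bidder less likely. For $\theta=\alpha+1$, this says exactly that the marginal selection probabilities of \cite{Z} satisfy $y_1\ge\dots\ge y_\theta$. For larger $\theta$ it is a stronger requirement. It holds, for example, whenever $P(L)$ is proportional to a product of nonincreasing rank weights. All auctions below are monotone. In particular,
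\begin{equation}\label{topset}
P(\{1,\dots,\alpha\})\ge2^{-\theta}.
\end{equation}

\subsection{Preliminary}

Whatever the other finalists do, $s_i=\max\{b_i,v_i\}$ is an optimal second-round bid. We take it to be played, which leaves a finite game in the first-round bids.

\begin{definition}
An \emph{equilibrium} is a pure or mixed Nash equilibrium of this game in which nobody bids below her value. A bidder with $v_i\le v_{K+1}$ is an \emph{outsider}. An equilibrium is \emph{regular} if every outsider bids her value.
\end{definition}

Both conventions follow \cite{Z}. The next lemma justifies them, and its second part is the line-of-competition argument of that paper.

\begin{lemma}\label{basic}
In a monotone auction:
\begin{enumerate}
\item Bidding $v_i$ gives nonnegative utility and is never worse than a lower bid.
\item If no rival bids below value, bidding $v_i$ is a best response for an outsider.
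\end{enumerate}
\end{lemma}

\begin{proof}
With $b_i\le v_i$ the bidder bids $v_i$ in the final. Her utility in each possible final is then nonnegative and independent of $b_i$. By monotonicity, raising $b_i$ to $v_i$ makes each such final weakly more likely.

If nobody bids below value, every price is at least $b_{(K+1)}\ge v_{K+1}$, because $e_{\beta+1}\le K+1$. So an outsider cannot obtain positive utility.
\end{proof}

Hence any Nash equilibrium of the \emph{restricted game}, in which outsiders bid their values and the others bid at least their values, is a regular equilibrium. Nash~\cite{N} proved that every finite game has an equilibrium invariant under all its symmetries. So regular equilibria exist.

\section{Revenue of the Seeded Auction}\label{lower}

Fix $\beta\ge3$ and $0<\epsilon\le\frac12$. The \emph{seeded auction} has $\theta=\beta+2$ and $\alpha=\beta+1$, so $K=\beta+1$. Ranks $1$ and $2$ always enter the final. One of the ranks $3,\dots,\beta+2$ is removed uniformly at random. The final is a second-price auction with probability $1-\epsilon$ and a $\beta$-lottery with probability $\epsilon$. This auction is monotone and does not depend on the values. In the notation of \cite{Z} it has mode $\mathcal N_{1,\beta}$.

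\begin{theorem}\label{main}
Let $\delta\ge3$. Consider an equilibrium of the seeded auction, and assume that either
\begin{enumerate}
\item[(a)] $v_{\beta+1}-v_{\beta+2}\ge\delta$ and the equilibrium is regular, or
\item[(b)] $v_\beta-v_{\beta+1}\ge\delta$ and $v_{\beta+1}>v_{\beta+2}$.
\end{enumerate}
Then the following hold.
\begin{enumerate}
\item If the equilibrium is pure, $\REV\ge(1-\epsilon)(v_1-1)$.
\item If $\beta=3$, $\REV\ge\frac{1-\epsilon}{7}\,\delta\ln(v_1/\delta)$. If $\beta\ge4$, $\REV\ge\frac{1-\epsilon}{7}(v_1-1)(\delta/v_1)^{1/(\beta-2)}$.
\item If $\delta\ge1+1/\epsilon$ and $v_1/\delta\le\bigl(\frac{\beta-2}{6\ln(1/\epsilon)}\bigr)^{\beta-2}$, then $\REV\ge(1-3\epsilon)v_1$.
\end{enumerate}
Moreover, a pure regular equilibrium exists whenever $v_1>2v_2$ and $v_{\beta+1}>v_{\beta+2}$.
\end{theorem}

For example, take $\beta=3$, $\epsilon=0.01$ and values $(1000,10,7,4,1)$. The second-price auction earns $10$. The seeded auction has a pure equilibrium, and each of its pure equilibria earns more than $989$. On any profile, with or without a gap, every equilibrium earns at least $(1-\epsilon)v_2$.

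The exponent has a simple source. A weak bidder who overtakes another gains the seed if the remaining $\beta-2$ weak bidders are all below them. She pays a high price only if those $\beta-2$ bidders are all above them. The following lemma makes this quantitative. From here on, $k=\beta-2$.

\begin{lemma}[Race for second place]\label{race}
Under (a) or (b), for every integer $m$ with $1\le m<v_1$,
\[
\Pr[b_{(2)}<m]\le\max\Bigl\{\frac1{\delta-1},\ \exp\Bigl(-\frac k6\Bigl(\frac\delta m\Bigr)^{1/k}\Bigr)\Bigr\}.
\]
\end{lemma}

The lemma implies the three revenue bounds, since $\REV\ge(1-\epsilon)\E[b_{(2)}]$. Its right side is less than one, so a pure equilibrium has $b_{(2)}\ge v_1-1$. Next, $1-e^{-a/6}\ge a/7$ for $0\le a\le1$, so
\[
\Pr[b_{(2)}\ge m]\ge\tfrac17\min\{1,(\delta/m)^{1/k}\}.
\]
Summing over $m<v_1$ gives part 2. In part 3, the right side of the lemma is at most $\epsilon$ at $m=v_1-1$, and $v_1\ge\delta>1/\epsilon$. Hence $\REV\ge(1-\epsilon)^3v_1$.

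It remains to prove the lemma and the existence statement.

\subsection{Utilities}

Put $\eta=\epsilon/\beta^2$ and $z=b_{(\beta+2)}$. If rank $\beta+2$ is removed, the $\beta$-lottery is held among ranks $1,\dots,\beta$ at price $b_{(\beta+1)}$. If any of the other $\beta-1$ removable ranks is removed, its price is $z$. So when nobody bids below value, a bidder of value $v$ and rank $r$ has utility
\begin{equation}\label{util}
\begin{aligned}
&k\eta\,(v-z)\mathbf 1[r\le\beta+1]+\eta\,(v-b_{(\beta+1)})\mathbf 1[r\le\beta]\\
&\qquad+\eta\,(v-z)\mathbf 1[r\le2]+(1-\epsilon)(v-b_{(2)})\mathbf 1[r=1].
\end{aligned}
\end{equation}

\subsection{Regular Equilibria}\label{casea}

We prove Lemma~\ref{race} under (a). Let $W=\{2,\dots,\beta+1\}$. Bidder $1$ and the members of $W$ hold the top $\beta+1$ ranks, and $z=v_{\beta+2}$. Let $Z$ be the probability that all members of $W$ bid below $m$. Since $b_1>m$, we have $\Pr[b_{(2)}<m]\le Z$. Suppose for a contradiction that
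\begin{equation}\label{contra}
Z>\frac1{\delta-1}\qquad\text{and}\qquad\ln\frac1Z<\frac k6\Bigl(\frac\delta m\Bigr)^{1/k}.
\end{equation}
Then every member of $W$ sometimes bids below $m$, so $m>v_2\ge\delta$.

For $j\in W$, let $t_j$ be the largest bid below $m$ that $j$ uses. Let $j^*$ maximize $t_j$ over $W$, and let $i$ maximize it over $W\setminus\{j^*\}$. Put
\[
t=t_i,\qquad d=t-v_i\ge0,\qquad g=v_i-z\ge\delta,\qquad V=W\setminus\{i\}.
\]
No member of $V$ other than $j^*$ bids strictly between $t$ and $m$. We show that bidder $i$ prefers either $m$ or $t-1$ to $t$.

Let $F_j(\tau)$ be the probability that $j$'s position is below $\tau$, and let $G_j=1-F_j$. On a \emph{cell} $[c,c+1]$, with $c$ an integer, $F_j$ is affine with slope $f_j(c)=\Pr[b_j=c]$. Define
\[
X=\prod_{j\in V}F_j,\qquad Y=\prod_{j\in V}G_j.
\]
Let $X_j$ and $Y_j$ be the same products without the factor $j$. Each has $k$ factors. Let $\tau_{\min}$ be the lowest position in $V$, and put
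\[
\phi(\tau)=gX(\tau)-\E\bigl[(\lfloor\tau_{\min}\rfloor-v_i)\mathbf 1[\tau_{\min}<\tau]\bigr].
\]
By \eqref{util}, a bid $c$ with $v_i\le c<v_1$ gives bidder $i$ the utility
\begin{equation}\label{avg}
k\eta g+\eta\int_c^{c+1}\phi(\tau)\,d\tau .
\end{equation}
The function $\phi$ is continuous. On such a cell it equals $gX+(c-v_i)Y$ plus a constant, so
\begin{equation}\label{deriv}
\phi'=\sum_{j\in V}f_j(c)\,\bigl[gX_j-(c-v_i)Y_j\bigr].
\end{equation}
Each bracket is nondecreasing in $\tau$. Hence $\phi$ is convex on each of these cells.

We use the following estimate several times:
\begin{equation}\label{amgm}
X_j(\tau)\ge Z^2\quad\Longrightarrow\quad mY_j(\tau)\le\tfrac12gZ^2\le\tfrac12gX_j(\tau).
\end{equation}
Indeed, by \eqref{contra} the $k$ factors of $Y_j$ sum to at most $\ln(1/X_j)<\frac k3(\delta/m)^{1/k}$. The AM--GM inequality gives $mY_j\le3^{-k}\delta$. Also $Z^2>e^{-k/3}$ because $m>\delta$, and $e^{1/3}/3<\frac12$.

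\paragraph{Raising the bid to $m$.}
On $[t+1,m+1]$, every term of \eqref{deriv} with $f_j(c)>0$ has $X_j\ge Z$. For $c=m$ this is clear. For $t<c<m$ we must have $j=j^*$, and $X_{j^*}$ is constant on $[t+1,m]$. So \eqref{amgm} gives $\phi'\ge\frac g2X'\ge0$ on $[t+1,m+1]$. Write $\bar\phi=\int_t^{t+1}\phi$. Since the bid $t$ is optimal,
\begin{equation}\label{up}
\bar\phi\ge\int_m^{m+1}\phi\ge\phi(t+1)+\tfrac g2\bigl(X(m)-X(t+1)\bigr).
\end{equation}
Convexity gives $2\bar\phi\le\phi(t)+\phi(t+1)$, so $\phi(t)-\phi(t+1)\ge g(X(m)-X(t+1))$. The left side equals $g(X(t)-X(t+1))+d(Y(t)-Y(t+1))$. Therefore
\begin{equation}\label{key}
dY(t)\ge g\bigl(X(m)-X(t)\bigr)>0.
\end{equation}
The last inequality holds because $X(m)\ge Z>0$ and $j^*$ uses a bid in $[t,m)$. In particular $d\ge1$.

We claim also that
\begin{equation}\label{strict}
\phi(t)>\bar\phi .
\end{equation}
Otherwise, by \eqref{up}, the mean of $\phi$ on $[t,t+1]$ is at least both end values. Being convex, $\phi$ is then constant there, and \eqref{up} forces $X(t+1)=X(m)$. Hence $X(t+1)>X(t)$, so some $f_j(t)$ is positive. Moreover $X_j(t+1)\ge Z$ for all $j$. By \eqref{deriv} and \eqref{amgm}, the left derivative of $\phi$ at $t+1$ is positive, a contradiction.

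\paragraph{Lowering the bid to $t-1$.}
We have $t-1\ge v_i$. If $\phi$ were nonincreasing on $[t-1,t]$, then \eqref{strict} would make $t-1$ strictly better than $t$. So some bracket in \eqref{deriv} is positive somewhere on that cell, and hence at its right end. Thus for some $j\in V$,
\begin{equation}\label{down}
(d-1)Y_j(t)<gX_j(t).
\end{equation}

\paragraph{The two conditions are incompatible.}
Evaluate all functions at $t$. We have $X=(1-G_j)X_j$ and $Y=G_jY_j$. By \eqref{key} and \eqref{down},
\[
g(Z-X_j+G_jX_j)\le dG_jY_j\le G_j(gX_j+Y_j).
\]
Hence $g(Z-X_j)\le Y_j\le1-X_j$. Since $Z>1/(g-1)$, this gives
\[
1-X_j\le\frac g{g-1}(1-Z)\le(1+Z)(1-Z).
\]
So $X_j\ge Z^2$, and \eqref{amgm} yields $dY_j\le gZ/2$. Using \eqref{key} again, together with $G_j\le1-X$, we get
\[
Z-X\le\tfrac Z2(1-X),\qquad\text{that is,}\qquad X\ge\frac Z{2-Z}\ge Z^2 .
\]
Now \eqref{amgm} applies at $t$ to every member of $V$. So the right derivative of $\phi$ at $t$ is nonnegative. By convexity $\phi$ is nondecreasing on $[t,t+1]$, which contradicts \eqref{strict}. This proves the lemma under (a).

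\subsection{Arbitrary Bids by Outsiders}

Now assume (b). An outsider in one of the top $\beta+1$ ranks wins with positive probability. Whenever she wins, she pays one of the $\beta+1$ highest rival bids. This is at least $v_{\beta+1}$ and so exceeds her value. Equilibrium utilities are nonnegative, so outsiders never hold these ranks. As ties are random, every bid used by an outsider is strictly below every bid used by bidders $1,\dots,\beta+1$.

Thus $z$ is the highest outsider bid, and it is independent of the positions of bidders $1,\dots,\beta+1$. For bidder $\beta+1$, the terms of \eqref{util} that do not involve $z$ are nonpositive. Her utility is nonnegative, so $\E z\le v_{\beta+1}$.

Suppose \eqref{contra} holds, choose $i$ and $t$ as before, and put $g=v_i-\E z\ge0$. Formula \eqref{avg} is exact for $t\le c<v_1$. If $t-1\ge v_i$, it is a lower bound for $c=t-1$. Indeed, it can fail only when $z=t-1$ and $i$ loses a tie to an outsider. She then receives $0$, while the formula credits her with $k\eta(v_i-z)\le0$.

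So the argument of Section~\ref{casea} applies once we know that $g\ge\delta$. For $i\le\beta$ this follows from $\E z\le v_{\beta+1}$. Let $i=\beta+1$. Bidding $v_i$ would give her $k\eta\,\E(v_i-z)^+\ge k\eta g$, so $\bar\phi\ge0$. Let $q$ be the probability that her bid $t$ ranks above some member of $V$. Then $q>0$, because a member of $V\setminus\{j^*\}$ uses a bid of at most $t$. All bids in $V$ are at least $v_i+\delta$, so $\bar\phi\le(g-\delta)q$. Hence $g\ge\delta$, and Lemma~\ref{race} is proved.

\subsection{Existence of a Pure Equilibrium}

Let $v_1>2v_2$ and $v_{\beta+1}>v_{\beta+2}$. Let bidders $2,\dots,\beta$ bid $v_1-1$, and let all others bid their values. By Lemma~\ref{basic}, we need only check bids of at least value by bidders $1,\dots,\beta+1$. We use \eqref{util}.

Bidder $1$ already has rank $1$, so raising her bid changes nothing. A bidder $i\in\{2,\dots,\beta\}$ who lowers her bid loses her chance of rank $2$ and gains nothing. If she raises it, she gains at most $\eta v_2\le v_2/18$ from the third term. She also takes rank $1$ with probability at least $\frac12$, which costs at least $\frac12(1-\epsilon)(v_1-v_2)\ge v_2/4$. Finally, whenever bidder $\beta+1$ improves her rank, the second term costs her $\eta(v_1-1-v_{\beta+1})\ge\eta v_2$. The third term gives her at most $\eta v_2$, and the fourth is nonpositive.

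This finishes the proof of Theorem~\ref{main}.

\section{Limits of Monotone Two-round Auctions}\label{upper}

We now bound the guarantee of an arbitrary monotone auction by finding an equilibrium of low revenue. Define
\[
A_{l,r}=\Pr[e_l=r,\ e_{l+1}=r+1],\qquad
w_r=\sum_{l\le\beta}x_l\Pr[e_l=r],\qquad
a_r=\sum_{l\le\beta}\lambda_lA_{l,r}.
\]
When nobody bids below value, rank $r$ wins with probability $w_r$. With probability $a_r$ it wins and rank $r+1$ sets the price.

\begin{lemma}\label{step}
Suppose nobody bids below value. A bidder of value $v$ who moves from rank $r+1$ to rank $r$, overtaking a rival who bids $c$, gains at most $vw_r-ca_r$.
\end{lemma}

\begin{proof}
Fix a group of finalists that contains her. Let $L$ be its set of ranks after the move, with $e_l=r$. If the rival is in the group, its probability is unchanged. Her utility in that final changes by $\lambda_l(v-c)\le x_lv-\lambda_lc$. If the rival is not in the group, its probability rises by an amount between $0$ and $P(L)$. Her utility in that final is unchanged and is at most $x_lv$. Now sum over $L$.
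\end{proof}

\begin{lemma}\label{account}
In an equilibrium, let $\pi$ be the probability that bidder $1$ is the highest finalist. Let $\bar b$ be the largest bid used by any other bidder. Then
\[
\REV\le2(1-\pi x_1)v_2+\pi\lambda_1\bar b .
\]
\end{lemma}

\begin{proof}
The other bidders win with total probability at most $1-\pi x_1$ and have nonnegative utilities. So they pay at most $(1-\pi x_1)v_2$ in expectation. In an $l$-lottery with $l\ge2$, the expected payment of bidder $1$ is at most that of the others together. Her expected payment in $1$-lotteries is at most $\pi\lambda_1\bar b$.
\end{proof}

\subsection{Revenue of Modes with $\beta\le2$}

These modes include the two studied in \cite{Z}. They can beat the second-price auction, but only by a bounded factor.

\begin{theorem}\label{small}
Let $\beta\le2$, and put $R=\frac{\theta-\beta}{\alpha-\beta}$ and $R'=\frac{\theta-2}{\alpha-\beta}$.
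\begin{enumerate}
\item On every value profile, every monotone auction has a regular equilibrium with $\REV\le\max\{2,R\}\,v_2+1$.
\item Let $\theta>\alpha$ and $0<\epsilon<1$. Some monotone auction has $\REV\ge(1-\epsilon)\lfloor R'\delta\rfloor$ in every regular equilibrium of every profile $(H,\delta,\delta,0,\dots,0)$ with $\delta\ge1$ and $H>R'\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) If $e_l=r$, then $\alpha-l$ members of $L$ lie among the $\theta-r$ lower ranks. By monotonicity, $r+1$ is the most likely of these ranks. Since $r\ge l$, for $l\le\beta$ we get
\[
\Pr[e_l=r]\le\frac{\theta-l}{\alpha-l}A_{l,r}\le RA_{l,r}.
\]
If $\lambda_1=0$, Lemma~\ref{account} already gives the claim. Otherwise put $\kappa=Rx_1/\lambda_1\ge1$. Since $x_2=\lambda_2$, we have $w_r\le\kappa a_r$. By Lemma~\ref{step}, against rivals who do not bid below value, a bid above $\lceil\kappa v_i\rceil$ is never better than $\lceil\kappa v_i\rceil$. Delete such bids from the restricted game and take a Nash equilibrium. It is a regular equilibrium with $\lambda_1\bar b\le x_1Rv_2+1$. Lemma~\ref{account} gives
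\[
\REV\le2(1-\pi x_1)v_2+\pi x_1Rv_2+1\le\max\{2,R\}\,v_2+1 .
\]

(2) For $\beta=1$, select the top $\alpha$ ranks with probability $1-\epsilon$, and otherwise a uniform set with $e_1\le2$. For $\beta=2$, select a uniform set containing ranks $1$ and $2$, and take $\lambda_1=1-\epsilon$ and $\lambda_2=\epsilon/2$. Both auctions are monotone, and rank $3$ never wins. Given that rank $2$ wins, the price is $b_{(3)}$ with probability $1/R'$ and is zero otherwise. So for bidders $2$ and $3$, rank $2$ is worth a positive constant times $R'\delta-b_{(3)}$.

Put $m=\lfloor R'\delta\rfloor<H$, and suppose that both of them use bids below $m$. Consider the lowest bid used by either, and let its user replace it by $m$. She stays below bidder $1$. She newly obtains rank $2$ only against bids of at most $m$, and with positive probability against a bid below $m$. This is a strict gain, a contradiction. Hence $b_{(2)}\ge m$ surely, and the price is $b_{(2)}$ with probability at least $1-\epsilon$.
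\end{proof}

For fixed $\alpha$ and $\beta\le2$, the largest factor by which an auction can be sure to beat $v_2$ is therefore linear in $\theta$. This is one quantitative form of the conjecture in \cite{Z}.

\subsection{Revenue of Modes with $\beta\ge3$}

\begin{theorem}\label{large}
Consider a monotone auction with $\theta>\alpha$ and $\beta\ge3$. Let $v_1=H$, let the next $N$ bidders have value $\delta$, and let all others have value $0$. Here $1\le\delta<H$ and $\beta\le N\le K-1$. Put $h=H/\delta$. Then some regular equilibrium has
\[
\REV\le
\begin{cases}
\theta\,8^\theta\,\delta\,(1+\ln h)&\text{if }\beta=3,\\[2pt]
3\theta\,H\,(8^\theta/h)^{1/(\beta-2)}&\text{if }\beta\ge4.
\end{cases}
\]
\end{theorem}

For $N=\beta$ and $\delta\ge3$, this profile has the gap required in case (a) of Theorem~\ref{main}. So the two theorems match on it, up to a factor depending only on $\theta$.

To prove the theorem, call the $N$ bidders of value $\delta$ \emph{weak}. In the restricted game, bidder $1$ bids $H$ and the bidders of value $0$ bid $0$. Take an equilibrium in which all weak bidders use the same mixed strategy.

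If $\lambda_1H\le4^\theta\delta$, Lemma~\ref{account} gives $\REV\le8^\theta\delta$. This is within the stated bound, except possibly when $\beta\ge4$ and $h<8^\theta$. In that case the bound follows from $\REV\le H$.

So assume $\lambda_1H>4^\theta\delta$. A weak bidder who bids $H$ has rank $1$ with probability at least $1/\theta$. By \eqref{topset}, her expected payment is then at least $\lambda_1H/(\theta2^\theta)>\delta$. Hence weak bidders always bid below $H$.

\subsubsection{Calculation}

Fix an integer $b\ge\delta$, and let $\gamma$ be the probability that a given weak bidder bids more than $b$. We claim that
\begin{equation}\label{tail}
b\,\gamma^k\le8^\theta\delta .
\end{equation}
We may assume $\gamma>0$. Let $t$ be the smallest bid above $b$ that weak bidders use. Let $F$ and $f$ be the distribution function and density of a weak bidder's position. For $2\le r\le N$ put
\[
G=1-F,\qquad T_r=G^{r-2}F^{N-r},\qquad C_r=\binom{N-2}{r-2}.
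\]
Let a weak bidder raise her bid from $b$ to $t$, keeping her ticket. She overtakes a rival at position $\tau$ with probability $\omega(\tau)$, where $\omega=\tau-b$ on $[b,b+1]$ and $\omega=t+1-\tau$ on $[t,t+1]$. No rival lies between these two cells. She moves into rank $r$ at that step if exactly $r-2$ of the other $N-2$ weak bidders are above $\tau$. Put $I_r=\int f\omega T_r$, integrating over the two cells. Since $t$ is optimal, Lemma~\ref{step} gives
\begin{equation}\label{balance}
b\sum_{r=2}^NC_rI_ra_r\le\delta\sum_{r=2}^NC_rI_rw_r .
\end{equation}
The left side is positive, because $\beta\le N$, $I_\beta>0$ and $a_\beta\ge\lambda_\beta2^{-\theta}$. We compare the two sums by two estimates.

\paragraph{First estimate.} For every $r$,
\begin{equation}\label{compress}
w_r\le\sum_{l\le\beta}\lambda_l\Pr[e_l\ge r]\le2^\theta\sum_{l\le\beta}\lambda_lA_{l,\max\{l,r\}} .
\end{equation}
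The first inequality holds because rank $r$ can win an $l$-lottery only if $r\le e_l$. For the second, take $L$ with $e_l\ge r$ and put $r'=\max\{l,r\}\le e_l$. The numbers $e_j'=\min\{e_j,\ r'-l+j\}$ are positive and strictly increasing. They form a set $L'$ with $e_l'=r'$ and $e_{l+1}'=r'+1$. By monotonicity, $P(L)\le P(L')\le A_{l,r'}$. There are at most $2^\theta$ sets $L$.

\paragraph{Second estimate.} For $2\le r\le l\le\beta$,
\begin{equation}\label{shift}
I_r\le2^\theta\gamma^{-k}I_l .
\end{equation}
Note that $l-r\le k$. On $[b,b+1]$ we have $G\ge\gamma$, so $T_r\le\gamma^{-k}T_l$. On $[t,t+1]$, both $F$ and $G$ are affine and $G(t)=\gamma$. So for $0\le\sigma\le1$,
\[
G(t+\sigma)\le G(t+\tfrac\sigma2),\qquad G(t+\tfrac\sigma2)\ge\tfrac\gamma2,\qquad F(t+\sigma)\le2F(t+\tfrac\sigma2).
\]
Hence $T_r(t+\sigma)\le2^{N-l}(2/\gamma)^{l-r}\,T_l(t+\frac\sigma2)$. Also $\omega(t+\sigma)\le\omega(t+\frac\sigma2)$, and $f$ is constant on the cell. Integrating over $\sigma$ costs one more factor of $2$, which proves \eqref{shift}.

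\medskip
Now fix $l\le\beta$. Since $\sum_rC_r\le2^\theta$ and each $C_r\ge1$, applying \eqref{shift} to the terms with $r\le l$ gives
\[
\sum_{r=2}^NC_rI_rA_{l,\max\{l,r\}}\le4^\theta\gamma^{-k}\sum_{r=2}^NC_rI_rA_{l,r}.
\]
Together with \eqref{compress}, this yields $\sum_rC_rI_rw_r\le8^\theta\gamma^{-k}\sum_rC_rI_ra_r$. Substituting into \eqref{balance} proves \eqref{tail}.

\subsubsection{Analysis}

The price never exceeds the highest weak bid $B$. By \eqref{tail} and a union bound,
\[
\Pr[B>b]\le\theta\,(8^\theta\delta/b)^{1/k}
\]
for $b\ge\delta$, and this is trivial for $1\le b<\delta$. We have $\REV\le\sum_{b=0}^{H-1}\Pr[B>b]$. For $k=1$, the sum is at most $1+\delta+\theta8^\theta\delta\ln h$. For $k\ge2$, we use $\sum_{b=1}^Hb^{-1/k}\le2H^{1-1/k}$ to bound it by $1+2\theta H(8^\theta/h)^{1/k}$. Both are within the stated bounds, and Theorem~\ref{large} is proved.

\subsection{The Number of Ranks Needed}

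\begin{theorem}\label{ranks}
Fix $0<\epsilon<\frac13$ and an integer $\delta\ge1+1/\epsilon$, and put $h=H/\delta$. Let $\theta^*$ be the least $\theta$ for which some monotone auction has $\REV\ge(1-3\epsilon)v_1$ in every regular equilibrium of every profile with $v_K-v_{K+1}\ge\delta$. Then, as $h\to\infty$,
\[
\theta^*=(1+o(1))\frac{\ln h}{\ln\ln h}.
\]
\end{theorem}

\begin{proof}
Fix $0<\zeta<1$. If $k=\lceil(1+\zeta)\ln h/\ln\ln h\rceil$, then $kh^{-1/k}\ge k(\ln h)^{-1/(1+\zeta)}\to\infty$. So for large $h$, part 3 of Theorem~\ref{main} applies to the seeded auction with $\theta=k+4$.

Now let $\theta\le(1-\zeta)\ln h/\ln\ln h$. Take $v_1=H$, $v_2=\dots=v_K=\delta$ and all other values zero. We find a regular equilibrium with $\REV=o(H)$. If $\theta=\alpha$, the auction is the truthful single-round auction with allocation $x$, and truthful bidding earns at most $\delta$. If $\beta\le2$, Theorem~\ref{small} gives $\REV\le\theta\delta+1$. Otherwise apply Theorem~\ref{large}, noting that $8^\theta=h^{o(1)}$. For $\beta=3$ it gives $\REV/H\le h^{-1+o(1)}$. For $\beta\ge4$ it gives
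\[
\REV/H\le3\theta(8^\theta/h)^{1/\theta}\le24\,\theta\,(\ln h)^{-1/(1-\zeta)}\to0.\qedhere
\]
\end{proof}

\section{Remarks and Future Work}\label{remarks}

The proof in Section~\ref{casea} uses only the independence of bids and the optimality of one bid, so it also covers some private information. Let the values be independent and private. Suppose that bidder $1$'s value surely exceeds $m$. Suppose also that the values of bidders $2,\dots,\beta+1$ surely exceed those of all later bidders by at least $\delta$. Then the bound of Lemma~\ref{race} holds in every Bayes--Nash equilibrium in which nobody bids below value and the later bidders bid truthfully. One applies the argument to a type of bidder $i$ who bids $t$, with $g=v_i-\E z$.

Three questions remain open. First, Theorem~\ref{large} uses equal weak values to obtain a symmetric equilibrium. It is a worst-case bound, and we do not know whether widely spread weak values allow a better guarantee. Second, our upper bounds need monotonicity of the joint law $P$. For $\theta\ge\alpha+2$, they do not cover every lottery with decreasing marginals. Third, the two factors in Theorem~\ref{small} agree when $\beta=2$ and $\theta\ge2\alpha-2$, but in the other cases they differ by up to one.

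\end{document}
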